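\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathtt{W}}

\begin{document}

\title{Quantum Byzantine Multiple Access with $f$ Dishonest Senders: Random Codes Lose $\Theta(\log f)$ Bits in the Worst Case at Constant Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a quantum Byzantine multiple-access channel, the measurement that reads a dishonest sender can destroy the message of an honest one. We determine how the worst-case cost of this effect grows with the number of dishonest senders, when every sender shares a private key with the receiver and errors are counted per sender. Suppose that each honest message could be decoded without error from an untouched output. If at most $f$ senders are dishonest and every message is shortened by $t$ bits, then a single measurement decodes each honest message with error at most $\log(4ft)/t$, for any channel, block length and total number of senders. Conversely, no guarantee below $1-2^t/(f+1)$ is possible. Hence the cost at constant error is $\Theta(\log f)$ bits per sender. The cost can be of first order. For $0<\alpha<1$ we construct channels, depending on the block length $n$, with about $2^{\alpha n}$ senders, any of whom may be dishonest. Each sender has a noiseless binary link, yet the optimal common rate is exactly $1-\alpha$. With subexponentially many senders, no rate is lost.
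\end{abstract}

\section{Introduction}

A receiver in a future network will serve a very large number of devices, and some of them will not follow the protocol. It is therefore important to know how the cost of protecting an honest device grows with the number of dishonest ones.

Classical-quantum channels with an external jammer are treated in \cite{AB} and \cite{BBJN}. The classical-quantum multiple-access channel with honest senders is treated in \cite{Win}, and its arbitrarily varying version in \cite{DWH}. In these models the receiver knows whom to trust.

In the Byzantine model of \cite{SBDP}, an unknown set of senders is dishonest. For classical outputs the following principle is evident: if each sender has a decoder that works whenever that sender is honest, the receiver can run all these decoders at no cost.

Cai and Deppe \cite{CD} observed that this principle breaks down for quantum outputs. The decoder of a dishonest sender need not have a nearly certain outcome, so it need not be gentle. They gave rate regions that depend on the decoding order, and they singled out a class of channels as immune to the effect. The recent survey \cite{CDS} also presents order-dependent regions.

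Here we measure the price of this breakdown. We compare random codes, in which each sender has a private key, with an ideal situation in which each decoder acts on an untouched output. As in \cite{CD}, the error is counted for each sender individually. Our results are as follows.
\begin{itemize}
\item There are channels with $k$ senders, up to $k-1$ of them dishonest, on which the ideal receiver gets $n$ bits from each honest sender without error, but every random code loses $\log k-O(1)$ bits at constant error once $n\geq2\log k$. For a second family, the rate falls all the way to zero as $k$ approaches $2^n$ (Theorems~\ref{converse} and~\ref{match}). Both families belong to the immune class of \cite{CD}. Their output dimensions grow with $k$.
\item On every channel with $k$ senders, shortening the messages by $t$ bits turns ideal error $\epsilon$ into actual error at most $(\sqrt\epsilon+\sqrt{\log(2k)/t})^2$. If $\epsilon=0$ and at most $f$ senders are dishonest, error $\log(4ft)/t$ is achievable for every $k$ (Theorems~\ref{main} and~\ref{few}).
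\item For $\epsilon=0$, the worst-case success probability therefore moves away from zero at $t=(1+o(1))\log f$ (Corollary~\ref{threshold}). If any set of senders may be dishonest, the ideal rate is guaranteed for all channels precisely when $\log k=o(n)$ (Corollary~\ref{rates}). In particular, the decoding order plays no role in the random capacity region of a fixed channel (Corollary~\ref{fixed}).
\end{itemize}

Our converse is a bound on state discrimination with post-measurement information \cite{BWW}. Gopal and Wehner \cite{GW} solved that problem for one bit encoded with anticommuting observables, and we use their form of the dual bound. Our direct part is related to shadow tomography \cite{Aar}, where many measurements can now be estimated at a dimension-free polylogarithmic cost \cite{JHL}. Those protocols consume identical copies of a state, whereas our receiver has one copy, shaped by the adversary.

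The decoder uses two known ingredients. These are a secret set of valid messages, as provided by the hashes of \cite{SBDP}, and the normalization of a measurement by the derivative of the logarithm, due to Beigi and Tomamichel \cite{BT}. The new step is to apply this normalization to sequential decoding in a random order, with random weights on the valid outcomes. The success probability then telescopes to a difference of two logarithms, much as in the region-growing argument of \cite{LR}. The contribution of all other senders cancels from this difference.

\section{Preliminaries}

All alphabets are finite and all channel outputs are finite-dimensional. We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. A $k$-user classical-quantum multiple-access channel is a map $\W:X_1\times\dots\times X_k\to\mathcal S(A)$ into the density operators on a Hilbert space $A$. It is used $n$ times without memory. A family $\mathcal Q$ of subsets of $[k]$ specifies which sets of senders may be dishonest.

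\begin{definition}
A \emph{random code} consists of message sets $[M_i]$, independent finitely valued keys $\gamma_i$, codewords $x_i^n(m_i,\gamma_i)\in X_i^n$ and, for every $\gamma=(\gamma_1,\dots,\gamma_k)$, a POVM on $A^{\otimes n}$ with outcomes $(\hat m_1,\dots,\hat m_k)\in\prod_i[M_i]$.

An \emph{attack} consists of a set $Q\in\mathcal Q$ together with a fixed input sequence and a fixed key value for each sender in $Q$. The other senders are honest. They draw their keys as prescribed and send independent uniform messages. The error $e_i$ of sender $i$ is the maximum of $\Pr(\hat m_i\neq m_i)$ over all attacks with $i\notin Q$. The error of the code is $\max_i e_i$.

The \emph{random capacity region} is the closure of the set of rate tuples $(\frac1n\log M_i)_i$ achievable with error tending to zero as $n\to\infty$.
\end{definition}

\begin{definition}
An \emph{$(L,\epsilon)$-separate code} has message sets, keys and codewords as above. For each sender $i$ it has $L$ POVMs with outcomes in $[M_i]$, which may depend on $\gamma$. For every attack and every honest $i$, there must be an $l\in[L]$ such that the $l$-th POVM of sender $i$, applied directly to the channel output, has average error at most $\epsilon$.
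\end{definition}

The case $L=1$ is the ideal situation of the introduction. For a classical channel, a $(1,\epsilon)$-separate code is already a random code with error at most $\epsilon$. The case $L=|\mathcal Q|$ also covers a receiver who is told which senders are dishonest.

We use four standard facts.
\begin{enumerate}
\item[(F1)] The function $\ln$ is operator monotone and operator concave on positive definite operators, and $x^{1/p}$ is operator monotone for $p\geq1$ \cite{Bha}. If $T>0$ and $U$ is an isometry, then $U^*(\ln T)U\leq\ln(U^*TU)$ \cite{HP}.
\item[(F2)] For $S>0$, the linear map
\[
\mathcal D_S(X):=\int_0^\infty(S+\lambda I)^{-1}X(S+\lambda I)^{-1}\,d\lambda
\]
is positive and satisfies $\mathcal D_S(S)=I$. Along a differentiable path of positive definite operators, $\frac{d}{ds}\ln S(s)=\mathcal D_{S(s)}(S'(s))$ (cf.\ \cite{BT}).
\item[(F3)] By Naimark's theorem, finitely many POVMs can be realized as projective measurements on one larger space, by appending for each of them an ancilla in a fixed state.
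\item[(F4)] For projectors $\Pi_1,\dots,\Pi_r$ and a state $\rho$, Gao's union bound \cite{Gao} states that
\[
\tr(\Pi_r\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_r)\geq1-4\sum_j\tr\bigl(\rho(I-\Pi_j)\bigr).
\]
\end{enumerate}

\section{Message Transmission with Many Dishonest Senders}

\subsection{Impact of the Number of Senders}

In this subsection $k\geq2$, and any set of at most $k-1$ senders may be dishonest. Let $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ be Hermitian unitaries on $\mathbb C^d$ with
\begin{equation}\label{orth}
\tr\Gamma_i=0,\qquad\tr(\Gamma_i\Gamma_j)=0\quad(i\neq j).
\end{equation}
For a bit $b$ put $P^i_b:=\frac12(I+(-1)^b\Gamma_i)$. For a binary word $u$ put $P^i_u:=\bigotimes_rP^i_{u_r}$.

Every sender has the alphabet $\{0,1,*\}$ and is called \emph{active} when its input is a bit. The output space is $\mathbb C^d\oplus\mathbb C^{\{0,1,*\}^k}$, and the channel is
\[
\W_\Gamma(\mathbf x):=
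\begin{cases}
I_d/d&\text{if no sender is active},\\
2P^i_{x_i}/d&\text{if only sender $i$ is active},\\
|\mathbf x\rangle\langle\mathbf x|&\text{if at least two senders are active}.
\end{cases}
\]
If sender $i$ transmits the bit $b$, then the output is supported in the range of $P^i_b\oplus\sum_{\mathbf x:x_i=b}|\mathbf x\rangle\langle\mathbf x|$, whatever the others do. These projectors are orthogonal for $b=0,1$. Thus every sender has a noiseless binary link, and there is a $(1,0)$-separate code with $M_i=2^n$. For the same reason, no sender's channel is orthogonally symmetrizable in the sense of \cite[Definition III.4]{CD}. Nevertheless, the links cannot all be read at full rate.

\begin{theorem}\label{converse}
(a) If the $\Gamma_i$ anticommute pairwise, every random code of block length $n$ for $\W_\Gamma$ satisfies
\[
\sum_{i=1}^k(1-e_i)M_i\leq2^n+(k-1)2^{n/2}.
\]
(b) For all $k\geq2$ and $n\geq1$ there is a tuple $\Gamma$ satisfying (\ref{orth}) such that every random code of block length $n$ for $\W_\Gamma$ satisfies
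\[
\sum_{i=1}^k(1-e_i)M_i\leq4n2^n+4k.
\]
\end{theorem}

\begin{proof}
For a tuple $\mathbf u=(u^1,\dots,u^k)$ of binary words of length $n$, let $H_{\mathbf u}:=\sum_iP^i_{u^i}$. We first show that every operator $Y$ on $(\mathbb C^d)^{\otimes n}$ with $Y\geq H_{\mathbf u}$ for all $\mathbf u$ gives
\begin{equation}\label{dual}
\sum_i(1-e_i)M_i\leq2^nd^{-n}\tr Y.
\end{equation}
Fix all keys. Let $\rho_{i,m}$ be the output when sender $i$ sends the message $m$ and all others send only $*$. Since $I_d/d$ is the average of $2P^i_0/d$ and $2P^i_1/d$, the state $\rho_{i,m}$ is a convex combination of the operators $(2/d)^nP^i_u$. Hence $\sum_i\rho_{i,m_i}\leq(2/d)^nY$ for every message tuple $\mathbf m$. If $\{G_{\mathbf m}\}$ is the decoder and $G_{i,m}$ are its marginals, then
\[
\sum_i\sum_m\tr(G_{i,m}\rho_{i,m})=\sum_{\mathbf m}\tr\Bigl(G_{\mathbf m}\sum_i\rho_{i,m_i}\Bigr)\leq(2/d)^n\tr Y.
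\]
Averaged over all keys, the $i$-th term on the left is at least $(1-e_i)M_i$. This proves (\ref{dual}).

(a) For $i\neq j$, anticommutation gives $P^i_b\Gamma_jP^i_b=0$, and so $P^i_bP^j_{b'}P^i_b=\frac12P^i_b$. Thus $\|P^i_uP^j_v\|=2^{-n/2}$. The operator $H_{\mathbf u}$ has the same norm as the block matrix $(P^i_{u^i}P^j_{u^j})_{i,j}$. This is at most the norm of the scalar matrix of block norms, which is $1+(k-1)2^{-n/2}$. Take this multiple of $I$ as $Y$.

(b) Let $F$ be the group generated by $g_1,\dots,g_k$ subject only to $g_i^2=1$. Its elements are the reduced words, in which no two neighboring letters are equal. Put $p:=nk$. Let $g_i$ act on the reduced words of length at most $p$ by left multiplication, except that it fixes a word whose image would be too long. These involutions generate a finite quotient $\bar F$ of $F$. A reduced word of length at most $p$ maps the empty word to that word. Hence no nontrivial element of length at most $p$ becomes trivial in $\bar F$.

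Let $\Gamma_i$ represent $g_i$ in the left regular representation of $\bar F$, so that $d=|\bar F|$. Then (\ref{orth}) holds because $p\geq2$. As in \cite[Lemma II.2]{GW}, we choose $Y:=(\sum_{\mathbf u}H_{\mathbf u}^p)^{1/p}$, which dominates every $H_{\mathbf u}$ by (F1).

Define $\hat P^i_u$ and $\hat H_{\mathbf u}$ on $\ell^2(F^n)$ by the same formulas, using the left regular representation of $F$. In each tensor factor, the expansion of $H_{\mathbf u}^p$ contains only words of length at most $p$. So $d^{-n}\tr H_{\mathbf u}^p$ equals the diagonal entry of $\hat H_{\mathbf u}^p$ at the identity of $F^n$. There are $2^p$ tuples $\mathbf u$, and concavity of $x^{1/p}$ gives
\begin{equation}\label{moment}
d^{-n}\tr Y\leq\Bigl(\sum_{\mathbf u}d^{-n}\tr H_{\mathbf u}^p\Bigr)^{1/p}\leq2\max_{\mathbf u}\|\hat H_{\mathbf u}\|.
\end{equation}

We bound this norm by sorting words according to their first letter, a device familiar from \cite{Pow}. Let $\Pi_i$ project onto those elements of $F^n$ in which at least one of the $n$ words begins with $g_i$. Then $\sum_i\Pi_i\leq nI$. In the expansion of $\hat P^i_u$, every term other than $2^{-n}I$ maps the range of $I-\Pi_i$ into the range of $\Pi_i$. Therefore
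\[
(I-\Pi_i)\hat P^i_u(I-\Pi_i)=2^{-n}(I-\Pi_i).
\]
For a unit vector $\psi$ we obtain $\|\hat P^i_u\psi\|\leq2^{-n/2}+\|\Pi_i\psi\|$. Squaring and summing over $i$ yields $\langle\psi|\hat H_{\mathbf u}|\psi\rangle\leq2k2^{-n}+2n$. Together with (\ref{dual}) and (\ref{moment}), this proves (b).
\end{proof}

The attacks in this proof are very weak: the dishonest senders transmit a constant symbol and make no use of their keys. The next theorem gives matching codes against all attacks.

\begin{theorem}\label{match}
Let $0<\delta<1$. For every $\Gamma$ satisfying (\ref{orth}), the channel $\W_\Gamma$ has a random code with error at most $\delta$ and $\lceil\delta^22^n/(32k)\rceil$ messages per sender. If the $\Gamma_i$ anticommute pairwise, then the largest common number $M^*$ of messages at error at most $\delta$ satisfies
\[
\log M^*=\max\{n-\log k,\ n/2\}+O(1),
\]
where the constant depends only on $\delta$.
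\end{theorem}

\begin{proof}
\emph{Encoding.} The key of each sender is a uniformly random list of $M$ distinct words in $\{0,1\}^n$, which serves as its codebook.

\emph{Decoding.} Without disturbing the output, the receiver finds the set $J$ of positions that lie in the summand $\mathbb C^d$, and reads all inputs outside $J$. If at least two senders are honest, $J$ is empty. If exactly one is honest, $J$ is the set of positions where all others send $*$. In either case $J$ is determined by the attack.

Let $K_j$ be the set of messages of sender $j$ whose codewords agree with the inputs of sender $j$ outside $J$. Put $\mu:=(M-1)2^{|J|-n}$. If $|K_j|=1$, the receiver outputs that message for sender $j$. It then goes through all senders $j$ with $2\leq|K_j|\leq1+2\mu/\delta$ and all their candidates. For each candidate it measures $\{P^j_v,I-P^j_v\}$, where $v$ is the codeword restricted to $J$. It stops at the first acceptance and outputs that candidate for that sender. All remaining outputs are arbitrary. Since $|K_j|\leq2(|K_j|-1)$ for the tested senders, there are at most $4k\mu/\delta$ tests.

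\emph{Error.} Let $i$ be honest. Then $K_i$ contains the true message and $\E(|K_i|-1)\leq\mu$. By Markov's inequality, $|K_i|>1+2\mu/\delta$ has probability at most $\delta/2$. The case $|K_i|=1$ causes no error. In the remaining case, the state on $J$ is $(2/d)^{|J|}P^i_u$, where $u$ is the restriction of the true codeword. This state passes the correct test surely, and passes no other test of sender $i$. By (\ref{orth}), it passes a test of another sender with probability $2^{-|J|}$. So (F4) bounds the total error by
\[
\frac\delta2+4\cdot\frac{4k\mu}{\delta}\,2^{-|J|}=\frac\delta2+\frac{16k(M-1)}{\delta2^n},
\]
which is at most $\delta$ for the stated $M$.

If the $\Gamma_j$ anticommute, the observables $\Gamma_j\otimes\Gamma_j$ commute, a fact exploited for Pauli observables in \cite{HKP}. The receiver can then instead pair up the positions of $J$ and measure all these observables on each pair. This reveals the parity of the honest codeword on each pair. Together with the bits outside $J$, the receiver knows at least $\lfloor n/2\rfloor$ independent linear functions of that codeword. Another codeword of the same sender matches them with probability at most $(M-1)2^{-\lfloor n/2\rfloor}$. Hence $M^*\geq\delta2^{\lfloor n/2\rfloor}$. Finally, Theorem~\ref{converse}(a) gives $M^*\leq(2^n/k+2^{n/2})/(1-\delta)$.
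\end{proof}

\subsection{Main Result}

We now show that at constant error no channel loses more than a constant multiple of $\log k$ bits. The core is a statement about measurements alone. Each sender $i$ has a set $V_i$ of valid outcomes. Only the set of the sender under consideration has to be sparse and random, and the others are arbitrary.

\begin{lemma}\label{joint}
Let $t>0$. For $i\in[k]$ and $l\in[L]$, let $\{P^{i,l}_z:z\in Z_i\}$ be projective measurements with finite outcome sets on a common finite-dimensional space. To every tuple $V=(V_1,\dots,V_k)$ of subsets $V_i\subseteq Z_i$ one can assign a POVM $\{G^V_{\mathbf z}:\mathbf z\in\prod_iZ_i\}$, with marginals $G^V_{i,z}$, such that the following holds.

Fix $i$, $l$, $z\in Z_i$ and the sets $V_j$ for $j\neq i$. Let $V_i$ be a random set that contains $z$ surely and contains each other element with probability at most $2^{-t}$. Then, with $P:=P^{i,l}_z$,
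\[
P\,\E\bigl[G^V_{i,z}\bigr]P\geq\Bigl(1-\frac{\log(2kL)}t\Bigr)P.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a random decoding order.} Let $\omega$ be an infinite sequence of independent uniform elements of $[k]\times[L]$. Perform the corresponding projective measurements one after another until every sender has occurred, which happens almost surely. For each sender, record the outcome of its \emph{first} measurement. This defines a POVM $\{B^\omega_{\mathbf z}\}$. Put $B_{\mathbf z}:=\E_\omega B^\omega_{\mathbf z}$.

Given $i$, write an outcome as $(z,\mathbf y)$, where $\mathbf y$ lists the outcomes of the other senders. If $\omega$ consists of $(i,l)$ followed by $\omega'$, then
\[
B^\omega_{z,\mathbf y}=P^{i,l}_z\Bigl(\sum_{z'}B^{\omega'}_{z',\mathbf y}\Bigr)P^{i,l}_z.
\]
Indeed, after the first step $\mathbf y$ is produced by following $\omega'$, and measurements made once $\mathbf y$ is complete do not affect its distribution. This beginning has probability $1/(kL)$, and $\omega'$ is distributed like $\omega$. Hence
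\begin{equation}\label{renew}
B_{z,\mathbf y}\geq\frac1{kL}\,P^{i,l}_z\Bigl(\sum_{z'}B_{z',\mathbf y}\Bigr)P^{i,l}_z\qquad\text{for all }i,l,z,\mathbf y.
\end{equation}

\emph{Step 2: random weights.} Put $\tau:=t\ln2$. For $j\in[k]$ and $z\in Z_j$, let $s_{j,z}$ be independent and uniform on $[0,\tau]$. Set $w_j(z):=e^{s_{j,z}}$ if $z\in V_j$, and $w_j(z):=1$ otherwise. Define
\[
w(\mathbf z):=\prod_jw_j(z_j),\qquad S:=\sum_{\mathbf z}w(\mathbf z)B_{\mathbf z},\qquad G^V_{\mathbf z}:=\E_s\,\mathcal D_S\bigl(w(\mathbf z)B_{\mathbf z}\bigr).
\]
All weights are at least $1$, so $S\geq I$. By (F2), $\{G^V_{\mathbf z}\}$ is a POVM.

\emph{Step 3: telescoping.} Take $i,l,z$ as in the statement, with $P\neq0$. Condition on the weights of all senders $j\neq i$, and put
\[
N_{z'}:=\sum_{\mathbf y}\Bigl(\prod_{j\neq i}w_j(y_j)\Bigr)B_{z',\mathbf y},\qquad T:=\sum_{z'}N_{z'}\geq I.
\]
These operators depend neither on $V_i$ nor on the variables $s_{i,z'}$. By (\ref{renew}),
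\begin{equation}\label{dom}
N_z\geq\frac1{kL}PTP.
\end{equation}
As a function of $s=s_{i,z}$, the operator $S$ equals
\[
S(s)=e^sN_z+\sum_{z'\neq z}w_i(z')N_{z'}.
\]
The marginal $G^V_{i,z}$ is the expectation of $\mathcal D_{S(s)}(e^sN_z)$, and $e^sN_z=S'(s)$. By (F2), the average over $s$ is
\begin{equation}\label{tele}
\frac1\tau\int_0^\tau\mathcal D_{S(s)}(e^sN_z)\,ds=\frac{\ln S(\tau)-\ln S(0)}\tau.
\end{equation}

Let $U$ be the inclusion of the range of $P$. From $S(\tau)\geq I$ and (\ref{dom}) we get, for $0<\eta<1$,
\[
S(\tau)\geq\eta I+(1-\eta)\frac{e^\tau}{kL}PTP.
\]
The right side is positive definite and commutes with $P$. Take logarithms using (F1), compress by $U$, and let $\eta\to0$. This gives
\begin{equation}\label{top}
U^*\ln S(\tau)\,U\geq\ln(U^*TU)+\bigl(\tau-\ln(kL)\bigr)I.
\end{equation}
Next we average over $V_i$ and the remaining weights of sender $i$. For $z'\neq z$ we have $\E w_i(z')\leq1+2^{-t}e^\tau=2$, so $\E S(0)\leq2T$. Concavity, monotonicity and the compression inequality in (F1) yield
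\begin{equation}\label{bottom}
U^*\,\E[\ln S(0)]\,U\leq U^*\ln(2T)\,U\leq\ln(U^*TU)+(\ln2)I.
\end{equation}
When (\ref{bottom}) is subtracted from (\ref{top}), the term $\ln(U^*TU)$ cancels. So the expectation of (\ref{tele}), compressed by $U$, is at least $(1-\ln(2kL)/\tau)I$. Averaging over the weights of the other senders completes the proof.
\end{proof}

\begin{theorem}\label{main}
Let $\W$ be a $k$-user channel and let $\mathcal Q$ be arbitrary. Suppose that there is an $(L,\epsilon)$-separate code with $M_1,\dots,M_k$ messages. Then for every integer $t\geq1$ there is a random code of the same block length, with $\lceil2^{-t}M_i\rceil$ messages for sender $i$, whose error is at most
\[
\Biggl(\sqrt\epsilon+\sqrt{\frac{\log(2kL)}t}\Biggr)^2.
\]
\end{theorem}

\begin{proof}
Put $M_i':=\lceil2^{-t}M_i\rceil$. We add to the key $\gamma_i$ an independent uniformly random injection $\phi_i:[M_i']\to[M_i]$. To send $m_i$, sender $i$ transmits the codeword of $z_i:=\phi_i(m_i)$ in the separate code. The receiver makes the $kL$ POVMs projective by (F3) and applies the POVM of Lemma~\ref{joint}, with $V_i$ the image of $\phi_i$. For sender $i$ it outputs the preimage of the $i$-th outcome under $\phi_i$, or an arbitrary message if there is none.

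Fix an attack and an honest sender $i$. The values $z_j$ of the honest senders are uniform, mutually independent and independent of $\gamma$. So the attack induces an attack on the separate code. Let $l$ be the index that works for sender $i$ under that attack.

Condition on $\gamma$, on all honest $z_j$, and on all $\phi_j$ with $j\neq i$. This fixes the output state $\rho$ (with ancillas), the projector $P=P^{i,l}_{z_i}$, and the sets $V_j$ for $j\neq i$. The set $V_i$ is now uniform among the $M_i'$-subsets that contain $z_i$. Any other element lies in it with probability $(M_i'-1)/(M_i-1)$. This is at most $2^{-t}$, because $2^t(M_i'-1)$ is an integer smaller than $M_i$.

The conditional error is at most $\tr(\rho\Lambda)$, where $\Lambda:=I-\E[G^V_{i,z_i}]$. We have $0\leq\Lambda\leq I$, and Lemma~\ref{joint} gives $P\Lambda P\leq\beta P$ with $\beta:=\log(2kL)/t$. The triangle inequality for the Hilbert--Schmidt norm shows that
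\[
\sqrt{\tr(\rho\Lambda)}\leq\bigl\|\sqrt\Lambda P\sqrt\rho\bigr\|_2+\bigl\|\sqrt\Lambda(I-P)\sqrt\rho\bigr\|_2\leq\sqrt\beta+\sqrt{\tr\bigl(\rho(I-P)\bigr)}.
\]
The average of $\tr(\rho(I-P))$ over the conditioning is at most $\epsilon$. Minkowski's inequality now gives the claim.
\end{proof}

If few senders are dishonest and the separate decoders are accurate, the number of honest senders is irrelevant.

\begin{theorem}\label{few}
Suppose that at most $f\geq1$ of the $k$ senders are dishonest, and that there is a $(1,\epsilon)$-separate code with $M_1,\dots,M_k$ messages. Then for every integer $t\geq1$ there is a random code of the same block length, with $\lceil2^{-t}M_i\rceil$ messages for sender $i$, whose error is at most
\[
\frac1t+\Biggl(2\sqrt{k\epsilon}+\sqrt{\frac{\log(2ft)}t}\Biggr)^2.
\]
For $\epsilon=0$ this equals $\log(4ft)/t$.
\end{theorem}

\begin{proof}
We keep the encoders of Theorem~\ref{main}. The receiver privately assigns each sender to one of $ft$ classes, independently and uniformly. For a class $C$, consider the POVM that performs the projective versions of its members' decoders one after another. Its outcomes lie in $\prod_{j\in C}[M_j]$, and it is trivial if $C$ is empty. The receiver makes these $ft$ POVMs projective by (F3). It then applies Lemma~\ref{joint} with the classes in place of the senders, with $L=1$, and with the valid sets $V_C:=\prod_{j\in C}V_j$.

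Fix an attack and an honest sender $i$. The class $C$ of $i$ contains a dishonest sender with probability at most $f/(ft)=1/t$. Fix an assignment for which it contains none. By (F4), the POVM of $C$ returns $(z_j)_{j\in C}$ from the untouched output with average error at most $4k\epsilon$.

Condition on $\gamma$, on all honest $z_j$, and on all $\phi_j$ with $j\notin C$. Any tuple other than $(z_j)_{j\in C}$ differs from it in some coordinate, and therefore lies in $V_C$ with probability at most $2^{-t}$. The last paragraph of the preceding proof now applies, with $\beta=\log(2ft)/t$ and with $4k\epsilon$ in place of $\epsilon$.
\end{proof}

We now compare the two directions. Given a $(1,0)$-separate code, take the infimum of the error over all random codes of the same block length with $\lceil2^{-t}M_i\rceil$ messages. Let $e^*(f,t)$ be the supremum of this quantity over all channels with at most $f$ dishonest senders, all block lengths, and all $(1,0)$-separate codes. Its classical counterpart is zero.

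\begin{corollary}\label{threshold}
For all integers $f,t\geq1$,
\[
1-\frac{2^t}{f+1}\leq e^*(f,t)\leq\frac{\log(4ft)}t.
\]
Consequently, the following hold as $f\to\infty$ with $\eta,\delta\in(0,1)$ fixed.

(a) If $t\leq(1-\eta)\log f$, then $e^*(f,t)\to1$. If $t\geq(1+\eta)\log f$, then $\limsup e^*(f,t)\leq1/(1+\eta)$.

(b) The least $t$ with $e^*(f,t)\leq\delta$ lies between $\log f+\log(1-\delta)$ and $(1+o(1))\delta^{-1}\log f$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{few}. For the lower bound, apply Theorem~\ref{converse}(a) with $k=f+1$ and $2^{n-t}$ messages per sender. The error is at least $1-2^t/k-2^{t-n/2}$, and we let $n\to\infty$. Parts (a) and (b) follow by substitution.
\end{proof}

\begin{corollary}\label{rates}
Let $\W_n$ be a channel with $k_n\geq2$ senders, any of whom may be dishonest, used with block length $n$. Assume that $\frac1n\log k_n\to\alpha<\infty$.

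(a) Suppose that there are $(1,\epsilon_n)$-separate codes with rate at least $R$ for every sender and $\epsilon_n\to0$. Then for $0\leq R'<R-\alpha$ there are random codes with rate at least $R'$ for every sender and error at most $\alpha/(R-R')+o(1)$. In particular, if $\alpha=0$, every rate below $R$ is achievable with vanishing error.

(b) For the channels of Theorem~\ref{converse}(b), the hypothesis of (a) holds with $R=1$ and $\epsilon_n=0$. Every common rate below $1-\alpha$ is achievable with vanishing error. At every common rate above $\max\{1-\alpha,0\}$, the error tends to $1$.
\end{corollary}

\begin{proof}
For (a), take $t=\lfloor n(R-R')\rfloor$ in Theorem~\ref{main}. The direct part of (b) follows from Theorem~\ref{match} with $\delta=1/n$. By Theorem~\ref{converse}(b), the error $e$ at rate $R'$ satisfies $1-e\leq4n2^{n(1-R')}/k_n+4\cdot2^{-nR'}$, which gives the converse.
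\end{proof}

Finally, we return to a fixed channel, the setting of \cite{CD}. For a distribution $q$ on $\prod_{j\neq i}X_j$, let $\W_{i,q}(x):=\sum_{\mathbf y}q(\mathbf y)\W(x,\mathbf y)$ be the channel seen by sender $i$. When the other inputs form an arbitrarily varying state, the random-code capacity of sender $i$ under average error is
\[
C_i:=\max_p\min_q\chi(p;\W_{i,q}),
\]
where $\chi$ is the Holevo information (\cite{AB}, \cite{BBJN}).

\begin{corollary}\label{fixed}
For fixed $\W$ and $\mathcal Q$, the random capacity region does not grow if the receiver is told the dishonest set and is given an untouched output for each sender. If any set of at most $k-1$ senders may be dishonest, the region is $\prod_i[0,C_i]$.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{main} with $L=|\mathcal Q|$ and $t=\lceil\sqrt n\rceil$. For the second, independent random codes for the $k$ arbitrarily varying channels form a $(1,o(1))$-separate code at any rates $R_i<C_i$. Conversely, once the keys of all other senders are fixed, the $i$-th marginal of a random code for $\W$ is a random code for the $i$-th arbitrarily varying channel.
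\end{proof}

For $k=2$, this removes the post-measurement channel $C_{E_1}$ from the region of \cite[Theorem III.1]{CD}. Contrary to the conclusion drawn there, the region does not depend on a decoding order. Every fixed channel is thus immune to measurement disturbance at the level of random capacity. By Theorem~\ref{converse}, this immunity is not uniform in $k$, even for channels that are not orthogonally symmetrizable.

\section{Conclusion and Future Directions}

For random codes with constant per-sender error, combining error-free separate decoders costs $\Theta(\log f)$ bits per sender in the worst case, where $f$ bounds the number of dishonest senders. The success probability that can be guaranteed moves away from zero at $(1+o(1))\log f$ bits. The loss is invisible in the capacity region of a fixed channel, but with exponentially many dishonest senders it can consume the entire rate.

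The dependence on the error $\delta$ remains open, since the bounds of Corollary~\ref{threshold}(b) differ by a factor of about $1/\delta$. This matters if all honest messages must be correct simultaneously, because a union bound then requires $\delta$ of order $1/k$. We do not know whether $O(\log(k/\delta))$ bits suffice on every channel, as they do in Theorem~\ref{match}. It would also be of interest to implement the measurement of Lemma~\ref{joint} efficiently.

\end{document}
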